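# A Short Proof of the Consistency of Quantiles in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data objects are often known only through their mutual distances, and the metric quantiles of Liu, Wang, Zhu and Zhang (2022) order such objects from the center outward. The main result on these quantiles is that their empirical versions are uniformly and root-$n$ consistent. We prove this in about a page, from a deterministic inequality about sorting and a bound on the error of the estimated scores. The proof uses no central limit theorem, and uniform consistency holds almost surely without an entropy condition. Three features of the original formulation are false: exact membership in the population contour, one term of the expansion, and the unconditional normal limit. We disprove each and prove a replacement.

*Keywords:* Metric space, Global metric quantile, Root-$n$ consistency, U-statistic, VC duality

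## 1 Introduction

Directions, covariance matrices, trees and probability distributions come with a distance but no order. Depth functions supply an order from the center outward. For general metric spaces they include the halfspace depth of Dai and Lopez-Pintado (2023) and the ranking by distance profiles of Dubey, Chen and Müller (2024). Liu, Wang, Zhu and Zhang (2022), hereafter LWZZ, built local and global quantiles on the metric distribution function of Wang et al. (2024).

The main theorem of LWZZ is the uniform and root-$n$ consistency of the empirical global quantile (their Propositions 7 and 8), with local counterparts in their Propositions 2 and 3. Their route passes through Glivenko–Cantelli and Donsker theorems and two central limit lemmas. The details are in a supplement that we have not seen, so our comparison is with their main text.

Our proof rests on two observations. First, an empirical quantile is found by sorting $n$ estimated scores, and sorting does not amplify errors. Only the largest score error at the sample points therefore matters. Second, this error is controlled by a single family of indicators, which is dual to the family of balls. A union bound gives uniform consistency, and duality gives the root-$n$ rate.

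The theorem cannot be proved word for word, and we make three corrections.

1. The empirical quantile almost surely misses the population contour. What converges is its population level.
2. The expansion of that level contains a term that must be deleted.
3. The level need not be asymptotically normal. At a randomly chosen level, it is asymptotically normal conditionally on the location of the quantile.

The closest recent work is Lyu and Zhou (2026), who construct simultaneous intervals for the scores and ranks of the sample points. They treat each score as a U-statistic given the point being scored, and they convert score bounds into rank bounds. These steps parallel our Lemmas 2(i) and 1. For their root-$n$ bands they use a functional central limit theorem, assuming that the comparison indicators form a VC class. We deduce this VC property from that of balls by the duality of Assouad (1983), and then need only a bound in expectation. The pairing device in that bound is due to Hoeffding (1963); Clémençon, Lugosi and Vayatis (2008) use it for suprema. Lemma 3 is an expansion of a type known for pseudo-observations (Barbe et al., 1996; Ghoudi and Rémillard, 1998; van der Vaart and Wellner, 2007).

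Section 2 fixes notation and states the sorting lemma. Sections 3 and 4 treat the local and global quantiles, and Section 5 records what is left open. Appendix A contains the entire consistency proof. Appendices B and C concern only the corrections.

## 2 Preliminaries

### 2.1 Metric distribution function

Let $(\mathcal M,d)$ be a separable metric space, and let $X,X_1,X_2,\dots$ be independent with Borel law $\mu$. The sample is $X_1,\dots,X_n$, with $n\ge2$. The metric distribution function and its empirical version are
$$F(u,v)=P\{d(u,X)\le d(u,v)\},\qquad F_n(u,v)=\frac1n\sum_{i=1}^n I\{d(u,X_i)\le d(u,v)\}.$$
For the global root-$n$ rate we use Assumption 2 of LWZZ.

**Assumption 1.** For some finite $V$, the balls $\{x:d(u,x)\le d(u,v)\}$, $u,v\in\mathcal M$, shatter no set of $V+1$ points.

We quote three standard inequalities.

- **(T1)** (Massart, 1990.) If $A_n$ is the empirical distribution function of $n$ independent draws from $A$, then $P(\sup|A_n-A|>z)\le2e^{-2nz^2}$.
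- **(T2)** (McDiarmid, 1989.) If a function $S$ of $m$ independent variables changes by at most $c$ when one variable is changed, then $P(|S-ES|>z)\le2e^{-2z^2/(mc^2)}$.
- **(T3)** (Dudley, 1978; see Vershynin, 2018, Theorem 8.3.23.) Let $P_m$ be the empirical measure of $m$ independent draws from $P$. For a countable class of measurable sets of VC dimension at most $W\ge1$, we have $E\sup_C|P_m(C)-P(C)|\le c_0\sqrt{W/m}$, with $c_0$ universal.

### 2.2 Sorting perturbed scores

The following lemma is a form of the familiar stability of order statistics. It allows ties.

**Lemma 1.** *Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be real numbers with $\max_i|a_i-b_i|\le\Delta$, and let $A_n,B_n$ be their empirical distribution functions. Let $A$ be a continuous distribution function and put $\varepsilon=\sup|A_n-A|$. Then, for all $t$,*
$$A(t-\Delta)-\varepsilon\le B_n(t-)\le B_n(t)\le A(t+\Delta)+\varepsilon.\tag{1}$$
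*If $\tau\in[0,1]$ and $b_j$ is the smallest $b_i$ with $B_n(b_i)\ge\tau$, then*
$$A(a_j-2\Delta)-\varepsilon\le\tau\le A(a_j+2\Delta)+\varepsilon.\tag{2}$$

## 3 Local metric quantile and its empirical version

The local quantile at $u$ is $\{v:F(u,v)=\tau\}$. For $\tau\ge1/n$, its empirical version $q_n(u,\tau)$ is the sample point minimizing $F_n(u,X_i)$ subject to $F_n(u,X_i)\ge\tau$. For $\tau<1/n$ it is $u$.

**Proposition 1.** *Suppose $d(u,X)$ has a continuous distribution. Then, for $z\ge1/n$,*
$$P\Big(\sup_{\tau\in[0,1]}|F(u,q_n(u,\tau))-\tau|>z\Big)\le2e^{-2nz^2}.$$
*For $\tau\ge1/n$, put $q=q_n(u,\tau)$ and $\gamma=\sqrt n\,(F_n-F)(u,q)$. Almost surely,*
$$\tau-\gamma/\sqrt n\le F(u,q)<\tau+1/n-\gamma/\sqrt n.$$

The first bound does not depend on $u$, so it gives uniform and root-$n$ consistency at once. The second is Proposition 2 of LWZZ, with the sign of $\gamma$ corrected. The proof is in Appendix A.

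## 4 Global metric quantile and its empirical version

### 4.1 Global metric quantile

Put $h_u(x,x')=I\{d(x,x')\le d(x,u)\}$. The score of $u$ and its estimate are
$$J(u)=EF(X,u)=Eh_u(X_1,X_2),\qquad J_n(u)=\frac1{n^2}\sum_{i,j}h_u(X_i,X_j).$$
Let $G$ be the distribution function of $J(X)$, and call $\ell(u)=G(J(u))$ the *level* of $u$. The global quantile and the inner quantile region are
$$Q(\tau)=\{u:\ell(u)=\tau\},\qquad\tilde Q(\tau)=\{u:\ell(u)<\tau\}.$$
LWZZ work with a positive density $f_J$ for $G$. Our standing assumption is weaker.

**Assumption 2.** $G$ is continuous.

Let $G_n$ be the empirical distribution function of $J_n(X_1),\dots,J_n(X_n)$. The empirical global quantile $Q_n(\tau)$ is the set of sample points minimizing $G_n(J_n(X_i))$ subject to $G_n(J_n(X_i))\ge\tau$. Its cardinality $T_n$ can exceed one, because $J_n$ takes values on a lattice. Define
$$H_{n1}(t)=\sqrt n\,\{EG_n(t)-G_n(t)\},\qquad H_{n2}(u)=\sqrt n\,\{J(u)-J_n(u)\}.$$
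Propositions 7 and 8 of LWZZ assert the following.

**(S1)** $\sup_\tau P\{Q_n(\tau)\not\subset Q(\tau)\}\to0$.

**(S2)** For every $\tau\in[0,1]$, the point $x=Q_n(\tau)$ lies in $\tilde Q(\tau^{(n)}+1/n)\setminus\tilde Q(\tau^{(n)})$, where $\tau^{(n)}=\tau+D_n/\sqrt n+o_P(n^{-1/2})$ and
$$D_n=H_{n1}(J_n(x))+f_J(J(x))\{H_{n2}(x)-H_{n2}(X_1)\}.$$
Moreover, $D_n$ has a centered normal limit.

Each $\ell(X_i)$ is uniform on $[0,1]$, so almost surely no sample point lies in $Q(\tau)$. The probability in (S1) therefore equals one for every $n$ and $\tau$. We measure consistency instead by
$$W_n=\sup_{\tau\in[0,1]}\ \max_{x\in Q_n(\tau)}|\ell(x)-\tau|.$$

### 4.2 Uniform and root-$n$ consistency

Let $G_n^0$ be the empirical distribution function of $J(X_1),\dots,J(X_n)$, and put
$$\varepsilon_n=\sup|G_n^0-G|,\qquad\Delta_n=\max_{i\le n}|J_n(X_i)-J(X_i)|,\qquad\omega(\delta)=\sup_t\{G(t+\delta)-G(t)\}.$$

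**Lemma 2.**

(i) *For $z>0$, $P(\Delta_n>3/n+z)\le2ne^{-nz^2/2}$.*

(ii) *Under Assumptions 1 and 2, $E\Delta_n\le C_V/\sqrt n$, where $C_V$ depends only on $V$.*

Lemmas 1 and 2 yield the main result, which is proved in Appendix A. Stochastic orders involving $x\in Q_n(\tau)$ are uniform over that set.

**Proposition 2.** *Let Assumption 2 hold.*

(i) *(Uniform consistency.) $W_n\le\varepsilon_n+\omega(2\Delta_n)$, and $W_n\to0$ almost surely.*

(ii) *(Uniform root-$n$ rate.) If Assumption 1 holds and $G$ has a density bounded by $\Lambda$, then $EW_n\le(2+2\Lambda C_V)/\sqrt n$.*

(iii) *(A fixed level.) Let Assumption 1 hold, and let $\tau=G(y)$ with $G'(y)=f\in(0,\infty)$. Then each $x\in Q_n(\tau)$ satisfies $\ell(x)-\tau=O_P(n^{-1/2})$ and*
$$x\in\tilde Q(\tau^{(n)}+T_n/n)\setminus\tilde Q(\tau^{(n)}),\qquad\tau^{(n)}=\tau+D_n^*(x)/\sqrt n+o_P(n^{-1/2}),$$
*where $D_n^*(x)=\sqrt n\,(G-G_n)(J_n(x))+fH_{n2}(x)=O_P(1)$.*

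**Remark 1.** The hypothesis on $G'(y)$ is the classical one for a sample quantile. It holds wherever $f_J$ is positive and continuous, and in that case $f$ may be replaced by $f_J(J(x))$. It holds for almost every $\tau$ whenever $G$ has a density. Part (ii) includes $\tau=0$, the metric median.

### 4.3 The normal approximation

We now find what is true of $D_n$. Put
$$\varphi_u(x)=Eh_u(x,X)+Eh_u(X,x),$$
an element of the complete separable space $\mathcal K=\{g\in L^2(\mu):0\le g\le2\}$.

**Definition 1.** A level $\tau=G(y)$ is *regular* if $G'(y)=f\in(0,\infty)$ and the following holds. As $\delta\downarrow0$, the conditional laws of $\varphi_X$ given $y<J(X)\le y+\delta$ and given $y-\delta<J(X)\le y$ converge weakly to a common law $\nu$ on $\mathcal K$.

At a regular level we write $\bar\varphi=\int g\,d\nu(g)$ and, for $u\in Q(\tau)$,
$$\sigma^2(u)=\operatorname{Var}\big[I\{J(X)\le y\}+f\{\varphi_u(X)-\bar\varphi(X)\}\big].$$

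If $G$ has a density, almost every level is regular, and $\nu$ is the conditional law of $\varphi_X$ given $J(X)=y$. To see this, apply Lebesgue's differentiation theorem to $t\mapsto E[\psi(\varphi_X)I\{J(X)\le t\}]$, for $\psi$ in a countable convergence-determining class.

Write $\alpha_n(g)=n^{-1/2}\sum_i\{g(X_i)-Eg(X)\}$.

**Lemma 3.** *At a regular level, define*
$$R_n(s)=\sqrt n\,\{G_n(y+s/\sqrt n)-G_n^0(y)\}-f\{s-\alpha_n(\bar\varphi)\}.$$
*For every $K$, $\sup_{|s|\le K}|R_n(s)|\to0$ in probability and $\sup_{|s|\le K}|ER_n(s)|\to0$.*

**Proposition 3.**

(i) *Let Assumptions 1 and 2 hold, and let $\tau$ be regular. Then $T_n=o_P(\sqrt n)$ and, for $x\in Q_n(\tau)$,*
$$\sqrt n\,\{\ell(x)-\tau\}=H_{n1}(J_n(x))+fH_{n2}(x)+o_P(1).$$
*The first term converges in law to $N\big(0,\operatorname{Var}[I\{J(X)\le y\}-f\bar\varphi(X)]\big)$.*

(ii) *Let $G$ have a density. Let $\zeta$ be uniform on $(0,1)$ and independent of the sample, and draw $x_n$ uniformly from $Q_n(\zeta)$. Then $x_n$ has law $\mu$. For $\mu$-almost every $u$, the conditional law of $\sqrt n\,\{\ell(x_n)-\zeta\}$ given $x_n=u$ converges to $N(0,\sigma^2(u))$.*

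Taking $\tau^{(n)}=\ell(x)$ in (i) gives the inclusion in (S2) for each $x\in Q_n(\tau)$, with $H_{n2}(X_1)$ deleted from $D_n$. Lemma 3 and Proposition 3 are proved in Appendix B.

### 4.4 A counterexample

The changes to (S2) are necessary even on the real line, as we show in Appendix C.

**Proposition 4.** *Let $\mu$ be uniform on $[-2,0]\cup[3,6]$, with the usual distance. Assumptions 1–4 of LWZZ hold, and $J(X)$ has a positive density on its range. Nevertheless:*

(i) *The expansion in (S2) fails for every $\tau\in[0,1]$.*

(ii) *Draw $x$ uniformly from $Q_n(\tau)$. For almost every $\tau$ in some interval, $\sqrt n\,\{\ell(x)-\tau\}$ has no centered normal limit. Thus no other formula for $D_n$ can restore (S2).*

## 5 Conclusion and discussion

The consistency of the empirical global quantile comes down to the inequality $W_n\le\varepsilon_n+\omega(2\Delta_n)$. The geometry of the space enters only through $\Delta_n$, where the VC assumption removes a factor $\sqrt{\log n}$.

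We have proved a corrected theorem, since the literal one is false, and two questions remain. At a single prescribed level we obtain the rate and the expansion, but no limit law for the sum of its two terms, even when $\sigma$ is constant on the contour. At levels covered by neither (ii) nor (iii) of Proposition 2, we obtain only the bound in (i).

## Appendix A. Proof of consistency

**Proof of Lemma 1.** We have $A_n(t-\Delta)\le B_n(t)\le A_n(t+\Delta)$ for all $t$. With the continuity of $A$, this gives (1). The number $B_n(b_j-)$ is either zero or the value of $B_n$ at a smaller $b_i$. Hence
$$B_n(b_j-)\le\tau\le B_n(b_j),\tag{3}$$
and the first inequality is strict if $\tau>0$. Now put $t=b_j$ in (1) and use $|a_j-b_j|\le\Delta$. ∎

**Proof of Proposition 1.** For $\tau<1/n$ the error is $\tau$, because $F(u,u)=0$. For $\tau\ge1/n$, apply (2) with $a_i=b_i=d(u,X_i)$ and $\Delta=0$, and then (T1). The distances are almost surely distinct, so $F_n(u,q)=\lceil n\tau\rceil/n$. This is the second assertion. ∎

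**Proof of Lemma 2.** (i) Condition on $X_i$. Of the $n^2$ terms of $J_n(X_i)$, all but $3n-2$ have mean $J(X_i)$. Changing one other observation changes $J_n(X_i)$ by at most $2/n$. Apply (T2) and sum over $i$.

(ii) We first show that the functions $h_u$, $u\in\mathcal M$, shatter no $2^{V+1}$ pairs. Suppose they do, and label the pairs $(x_S,x_S')$ by the subsets $S$ of $\{1,\dots,V+1\}$. There are then points $u_1,\dots,u_{V+1}$ with
$$d(x_S,u_r)<d(x_S,x_S')\iff r\in S.$$
For nonempty $S$, the closed ball about $x_S$ through the farthest $u_r$ with $r\in S$ cuts out exactly $\{u_r:r\in S\}$. A ball of radius zero cuts out the empty set, since $\mathcal M$ is infinite by Assumption 2. This contradicts Assumption 1.

Let $m=\lfloor n/2\rfloor$. Up to an error of $1/n$, $J_n(u)$ is the average over all permutations $\pi$ of
$$\frac1m\sum_{k=1}^m h_u(X_{\pi(2k-1)},X_{\pi(2k)}).$$
Each of these is a mean over $m$ independent pairs. By (T3), for every countable $D\subset\mathcal M$,
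$$E\sup_{u\in D}|J_n(u)-J(u)|\le1/n+c_0\sqrt{2^{V+1}/m}.$$
Taking $D$ to be an independent infinite sample from $\mu$ gives the same bound for $E\|J_n-J\|_\infty$, where the norm is the $\mu$-essential supremum.

Finally, delete from $J_n$ the terms involving $X_i$. The resulting function $J_n^i$ is within $2/n$ of $J_n$ everywhere and is independent of $X_i$. So $|J_n^i(X_i)-J(X_i)|\le\|J_n^i-J\|_\infty$ almost surely, and $\Delta_n\le\|J_n-J\|_\infty+4/n$. ∎

**Proof of Proposition 2.** Apply Lemma 1 with $a_i=J(X_i)$ and $b_i=J_n(X_i)$. For all $\tau$ and all $x\in Q_n(\tau)$,
$$G(J(x)-2\Delta_n)-\varepsilon_n\le\tau\le G(J(x)+2\Delta_n)+\varepsilon_n.\tag{4}$$

(i) The bound on $W_n$ follows from (4). By (T1), Lemma 2(i) and the Borel–Cantelli lemma, $\varepsilon_n$ and $\Delta_n$ tend to zero almost surely. Since $G$ is uniformly continuous, so does $W_n$.

(ii) Take expectations in (i), using Lemma 2(ii) and the consequence $E\varepsilon_n\le2/\sqrt n$ of (T1).

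(iii) Both $\varepsilon_n$ and $\Delta_n$ are $O_P(n^{-1/2})$. Since $G$ is monotone and $G'(y)>0$, (4) forces $J(x)-y=O_P(n^{-1/2})$. Hence also $J_n(x)-y=O_P(n^{-1/2})$. Linearizing $G$ at $y$ gives $\ell(x)-\tau=O_P(n^{-1/2})$ and
$$\ell(x)=G(J_n(x))+f\{J(x)-J_n(x)\}+o_P(n^{-1/2})=G_n(J_n(x))+D_n^*(x)/\sqrt n+o_P(n^{-1/2}).$$
Put $\tau^{(n)}=\ell(x)-\{G_n(J_n(x))-\tau\}$. Here $\tau>0$, so by (3) the term in braces lies in $[0,T_n/n)$. This proves the inclusion. Finally, $D_n^*(x)=O_P(1)$ by (1) at $t=J_n(x)$ and the bound $|H_{n2}(x)|\le\sqrt n\,\Delta_n$. ∎

## Appendix B. Proof of the normal approximation

Write $Z_n=-H_{n2}$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The kernel
$$k_u(x,x')=h_u(x,x')-Eh_u(x,X)-Eh_u(X,x')+J(u)$$
is bounded and centered in each argument. It gives the decomposition of Hoeffding (1948),
$$Z_n(u)=\alpha_n(\varphi_u)+n^{-3/2}\sum_{i,j}k_u(X_i,X_j).$$
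The double sum has second moment $O(n^2)$, because a product of two terms has mean zero whenever some index occurs only once. Therefore
$$\big[E\{Z_n(u)-\alpha_n(g)\}^2\big]^{1/2}\le\|\varphi_u-g\|+C/\sqrt n\qquad(u\in\mathcal M,\ g\in\mathcal K).\tag{5}$$
Changing one observation moves $Z_n(u)$ and $\alpha_n(g)$ by at most $2/\sqrt n$. So (5) also holds with one or two observations frozen at arbitrary values.

**Proof of Lemma 3.** Put $r_i=\sqrt n\,\{J(X_i)-y\}$ and $\xi_i=Z_n(X_i)$, so that
$$G_n(y+s/\sqrt n)=\frac1n\sum_iI(r_i+\xi_i\le s).$$
Differentiability of $G$ at $y$ gives the first bound below for all $\rho>0$, and summing over dyadic ranges gives the second:
$$\sqrt n\,P(|r_1|\le\rho)\le C\rho,\qquad\sqrt n\,E(r_1^{-2};\,|r_1|>\rho)\le C/\rho.\tag{6}$$

*Step 1: finitely many shifts.* Fix $\eta>0$. Partition $\mathcal K$ into finitely many $\nu$-continuity sets $\mathcal K_j$, and choose $g_j\in\mathcal K$, so that the map $p$ equal to $g_j$ on $\mathcal K_j$ satisfies $\int\|g-p(g)\|\,d\nu\le\eta$. Finitely many small balls with null boundaries, together with a remainder of small mass, provide such a partition.

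Let $z_i=\alpha_n(p(\varphi_{X_i}))$. Given $X_i$, the second moments of $\xi_i$ and $z_i$ are bounded by a constant that does not depend on $\eta$. Let $G_n^*$ be the empirical distribution function of the numbers $J(X_i)+z_i/\sqrt n$. Then
$$\int_{-K}^K\sqrt n\,|G_n-G_n^*|(y+s/\sqrt n)\,ds\le n^{-1/2}\sum_ie_i,$$
where $e_i$ is the length of the part of $[-K,K]$ between $r_i+\xi_i$ and $r_i+z_i$.

Fix $\rho\ge2K$. When $|r_i|\le\rho$, use $e_i\le|\xi_i-z_i|$, the bound (5) and regularity. When $|r_i|>\rho$, we have $e_i\le2K$, and $e_i=0$ unless $\max(|\xi_i|,|z_i|)\ge|r_i|/2$. That event has conditional probability at most $C/r_i^2$. With (6), we obtain
$$\limsup_nE\Big(n^{-1/2}\sum_ie_i\Big)\le2f\rho\eta+CK/\rho.\tag{7}$$

*Step 2: counting.* We have $\sqrt n\,\{G_n^*(y+s/\sqrt n)-G_n^0(y)\}=\sum_jN_j(s-\alpha_n(g_j))$, where
$$N_j(c)=n^{-1/2}\sum_iI(\varphi_{X_i}\in\mathcal K_j)\{I(r_i\le c)-I(r_i\le0)\}.$$
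For fixed $c$, the mean of $N_j(c)$ tends to $f\nu(\mathcal K_j)c$ and its variance is $O(n^{-1/2})$. By monotonicity, the resulting convergence in probability is uniform for bounded $c$. Since $\alpha_n(g_j)=O_P(1)$, the sum over $j$ equals
$$f\Big\{s-\alpha_n\Big(\int p\,d\nu\Big)\Big\}+o_P(1),$$
uniformly for $|s|\le K$. Also $E|\alpha_n(\int p\,d\nu-\bar\varphi)|\le\eta$.

Combine this with (7), and let $\eta\to0$ and then $\rho\to\infty$. It follows that $\int_{-K}^K|R_n|\to0$ in probability for every $K$. Now $R_n(s)+fs$ is nondecreasing. So $|R_n(s_0)|>\delta$ forces $|R_n|>\delta/2$ on an interval of length $\delta/(2f)$ adjacent to $s_0$. This proves the first assertion.

*Step 3: means.* For fixed $s$ and $\rho\ge2|s|$,
$$\sqrt n\,|G_n(y+s/\sqrt n)-G_n^0(y)|\le n^{-1/2}\sum_iI(|r_i|\le\rho)+n^{-1/2}\sum_iI(\rho<|r_i|\le2|\xi_i|).$$
By (6), the first term is bounded in $L^2$ and the second has mean at most $C/\rho$. Thus $R_n(s)$ is uniformly integrable, and $ER_n(s)\to0$. Monotonicity of $ER_n(s)+fs$ makes this convergence locally uniform. ∎

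**Proof of Proposition 3.** At a regular level, Lemma 3 gives, locally uniformly in $s$,
$$\sqrt n\,\{G_n(y+s/\sqrt n)-\tau\}=fs+\alpha_n(I\{J\le y\}-f\bar\varphi)+o_P(1),\tag{8}$$
$$\sqrt n\,\{EG_n(y+s/\sqrt n)-\tau\}=fs+o(1)=\sqrt n\,\{G(y+s/\sqrt n)-\tau\}+o(1).$$

(i) The proof of Proposition 2(iii) shows that $J_n(x)=y+O_P(n^{-1/2})$. By (8), the jump $T_n/n$ of $G_n$ at this point is $o_P(n^{-1/2})$. Subtracting the two displays gives
$$H_{n1}(J_n(x))=\sqrt n\,(G-G_n)(J_n(x))+o_P(1)=-\alpha_n(I\{J\le y\}-f\bar\varphi)+o_P(1).$$
Proposition 2(iii) and the central limit theorem complete the proof.

(ii) A class of $T$ tied points equals $Q_n(\zeta)$ precisely when $\zeta$ lies in the corresponding jump interval of $G_n$, which has length $T/n$. So $x_n$ is a uniformly chosen sample point. By exchangeability, $(x_n,\zeta)$ has the law of $(X_1,\zeta_1)$, where $\zeta_1$ is uniform on the jump interval of $G_n$ at $J_n(X_1)$.

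Fix $u$ with $\ell(u)$ regular, as holds for $\mu$-almost every $u$. To condition on $X_1=u$, replace the first observation by $u$. This moves $J_n$ by at most $2/n$ everywhere. In terms of the unmodified sample,
$$G_n(J_n(u)-5/n)-1/n\le\zeta_1\le G_n(J_n(u)+4/n)+1/n.$$
Here $J_n(u)=y+Z_n(u)/\sqrt n$, and $Z_n(u)=\alpha_n(\varphi_u)+o_P(1)$ by (5). Applying (8) to both bounds gives
$$\sqrt n\,\{\zeta_1-\ell(u)\}=\alpha_n\big(I\{J\le y\}+f(\varphi_u-\bar\varphi)\big)+o_P(1),$$
which converges in law to $N(0,\sigma^2(u))$. ∎

## Appendix C. Proof of Proposition 4

Balls are traces of intervals, so the entropy and VC assumptions of LWZZ hold. The density of $\mu$ is the constant $1/5$.

For the uniform law on $[0,1]$, the score of $v$ is
$$\int_0^v\min\{2(v-x),v\}\,dx+\int_v^1\min\{2(x-v),1-v\}\,dx=\tfrac34\{v^2+(1-v)^2\}.$$
In our example, let $u$ lie in the component of mass $p$, at relative distance $v\in[0,1]$ from its inner endpoint, and put $q=1-p$. The gap is at least as long as either component. Splitting according to the component of $X$ therefore gives $J(u)=\frac34p^2\{v^2+(1-v)^2\}+q(q+pv)$. That is,
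$$J(u)=\frac{24+3u^2}{50}\ \text{ on }[-2,0],\qquad J(u)=\frac{6(u-3)^2-10(u-3)+43}{100}\ \text{ on }[3,6].$$
The range of $J$ is the interval $[233/600,\,18/25]$. On it, the density $f_J(t)=\sum_{J(u)=t}1/(5|J'(u)|)$ is bounded away from zero.

Let $\Psi$ be the distribution function of $\mu$. Then $\varphi_u(x)-F(x,u)$ equals $\Psi((x+u)/2)$ for $x<u$ and $1-\Psi((x+u)/2)$ for $x>u$. Since $F$ is continuous, $u\mapsto\varphi_u$ is continuous in $L^2(\mu)$. Also, $\varphi_u$ is continuous except for a jump of size $1-2\Psi(u)$ at $u$. Consequently
$$\operatorname{Var}\{\varphi_u(X)-\varphi_{u'}(X)\}>0\quad\text{if $u$ is an interior point, }\Psi(u)\ne\tfrac12\text{ and }u'\ne u.\tag{9}$$

(i) Break ties in $Q_n(\tau)$ by any rule symmetric in the sample. Then $\ell(x)$ and every ingredient of $D_n$ except $H_{n2}(X_1)$ are symmetric in the sample. If the expansion held, it would also hold with $X_2$ in place of $X_1$. Subtracting, and using the lower bound on $f_J$, we would get
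$$H_{n2}(X_1)-H_{n2}(X_2)=o_P(1).$$
But by (5) and (9), this difference has a nondegenerate normal limit conditionally on almost every $(X_1,X_2)$. This is a contradiction.

(ii) For $0.48<y<0.67$, the contour $\{J=y\}$ consists of two points, $a\in(-2,0)$ and $b\in(5,6)$. The level is regular, and $f=f_a+f_b$ with $f_u=1/(5|J'(u)|)$. The conditional probabilities of $a$ and $b$ are $f_a/f$ and $f_b/f$. With $\psi=\varphi_a-\varphi_b$,
$$\sigma^2(a)=\operatorname{Var}(I\{J\le y\}+f_b\psi),\qquad\sigma^2(b)=\operatorname{Var}(I\{J\le y\}-f_a\psi).$$
As $y\downarrow0.48$, we have $a\to0$ and $b\to3+(10+\sqrt{220})/12\approx5.07$. Hence $f_a\to\infty$ while $f_b$ stays bounded, and $\operatorname{Var}\psi$ has a positive limit by (9). So $\sigma(a)\ne\sigma(b)$ throughout some interval of levels $(\tau_1,\tau_2)$.

Put $\chi_n(\tau,\lambda)=E\cos[\lambda\sqrt n\,\{\ell(x)-\tau\}]$ and $Y=e^{-\sigma^2(X)/2}$, and let $B\subset[0,1]$ be a Borel set. The variables $\zeta$ and $\ell(x_n)$ of Proposition 3(ii) are both uniform, and their difference tends to zero in probability. Approximating $I_B$ in $L^1$ by continuous functions shows that $E|I_B(\zeta)-I_B(\ell(x_n))|\to0$. Proposition 3(ii) then gives
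$$\int_B\chi_n(\tau,\lambda)\,d\tau\to\int_BE\{Y^{\lambda^2}\mid\ell(X)=\tau\}\,d\tau.\tag{10}$$

Let $B_0$ be the Borel set of $\tau\in(\tau_1,\tau_2)$ at which $\chi_n(\tau,1)$ and $\chi_n(\tau,2)$ converge, with the second limit equal to the fourth power of the first. It contains every level in $(\tau_1,\tau_2)$ that has a centered normal limit. Dominated convergence and (10), applied to the Borel subsets of $B_0$, give
$$E\{Y^4\mid\ell(X)=\tau\}=\big[E\{Y\mid\ell(X)=\tau\}\big]^4\quad\text{for almost every }\tau\in B_0.$$
Given $\ell(X)=\tau\in(\tau_1,\tau_2)$, however, $Y$ takes two distinct values with positive probability, so Jensen's inequality is strict. Therefore $B_0$ is a null set. ∎
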